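# MONOTONE EXTRAPOLATION OF MOMENT-RECOVERED ENTROPY

Claude

*Autonomous unpublished manuscript*

## Summary

Moment recovery smooths a density and therefore overstates its Shannon entropy. We ask whether the excess can be extrapolated away, using two consecutive orders, without ever passing below the true entropy. When the moments are exact, this is possible for every density on the sphere $\mathbf S^2$ and for every density on the cube $[0,1]^p$. The reason is a convexity property of entropy as a function of the order $\alpha$. On the sphere it follows from a trace inequality for block matrices. On the cube we obtain it with the best constant for every $\alpha$ and $p$. The extrapolated values decrease to the entropy, and for smooth positive densities their error is $O(\alpha^{-2})$. The uncorrected error is at least of order $\alpha^{-1}$ unless the density is uniform.

*Key words:* binomial mixture; Hausdorff moments; moment-recovered estimates; spherical data; Toeplitz operator.

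## 1. Introduction

The free energy of a flexible molecule depends on the entropy of the angles that describe its shape. If these angles have density $f$ with respect to the uniform probability measure $\lambda$, the entropy is

$$H(f)=-\int\Phi(f)\,d\lambda\in[-\infty,0],\qquad \Phi(u)=u\ln u. \tag{1}$$

Mnatsakanov, Li & Harner (2011) proposed estimating (1) on spheres and cubes through moment-recovered (MR) approximations of $f$. Their estimators average the logarithm of the approximant over a sample, and in their simulations on the cube the bias takes both signs. If only the moments up to order $\alpha$ are available, one can use instead the entropy $\bar H_\alpha$ of the approximant itself. This is always an upper bound for $H(f)$, but it converges slowly.

The usual remedy is to extrapolate from $\bar H_{\alpha-1}$ and $\bar H_\alpha$. Extrapolation is normally justified only for smooth $f$ and large $\alpha$, and it gives up control of the sign of the error. *How far can one extrapolate and still have an upper bound, for every density and at every order?*

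Several one-sided bounds are known. The maximum entropy under the moment constraints is the least upper bound, and it converges quickly for smooth positive $f$ (Barron & Sheu 1991). It requires a nonlinear optimization with numerical integration. Alghamdi & Calmon (2021) obtained decreasing bounds as integrals of rational functions of the moments. Spectral bounds go back to Berezin (1972) and Lieb (1973), and were developed for moment matrices by Bach (2023).

Our question requires a comparison of consecutive decrements

$$\delta_\alpha=\bar H_{\alpha-1}-\bar H_\alpha .$$

For heat flows, the corresponding convexity statements are due to Costa (1985) and Bakry & Émery (1985). Caputo, Dai Pra & Posta (2009) proved versions for certain jump semigroups, while Caputo, Münch & Salez (2024) obtained one-step entropy contraction under a curvature assumption. Entropy concavity for binomial-type laws has been studied mainly for independent summands; see, for example, Hillion (2012).

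The closest precedent concerns the circle. There the Toeplitz moment matrices $T_\alpha$ are principal submatrices of one another, and the convexity of $\operatorname{tr}\Phi(T_\alpha)$ in $\alpha$ follows from Audenaert, Hiai & Petz (2010). The matrices considered below are not nested. For them, strong subadditivity (Lieb & Ruskai 1973) gives

$$\delta_{\alpha+1}\ge\delta_\alpha-\ln\frac{(\alpha+1)^2}{\alpha(\alpha+2)} .$$

For smooth positive $f$ the loss here is of the same order as $\delta_\alpha$ itself.

The main aim of this article is to prove, for all densities and all $\alpha\ge1$, that

$$\delta_{\alpha+1}\ge\frac{\alpha}{\alpha+2}\,\delta_\alpha\ \text{ on }\mathbf S^2,\qquad 
\delta_{\alpha+1}\ge\frac{\alpha+1}{\alpha+3}\,\delta_\alpha\ \text{ on }[0,1]^p .$$

The second inequality answers the question exactly on the cube. To our knowledge both are new, the second even for $p=1$.

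Section 2 treats the sphere and Section 3 the cube. Section 4 gives a worked example, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Extrapolation on the unit sphere $\mathbf S^2$

For $\boldsymbol x\in\mathbf S^2$, consider the rank-one projection

$$\varrho(\boldsymbol x)=\frac12\begin{pmatrix}1+x_3&x_1-\mathrm ix_2\\ x_1+\mathrm ix_2&1-x_3\end{pmatrix}.$$

Let $V_\alpha$ be the space of symmetric tensors in $(\mathbb C^2)^{\otimes\alpha}$, which has dimension $\alpha+1$. On $V_\alpha$, define

$$T_\alpha=T_\alpha(f)=(\alpha+1)\int\varrho(\boldsymbol x)^{\otimes\alpha}f(\boldsymbol x)\,d\lambda(\boldsymbol x),\qquad 
\bar H_\alpha=-\frac{\operatorname{tr}\Phi(T_\alpha)}{\alpha+1}. \tag{2}$$

This is the Berezin–Toeplitz matrix of $f$. It is positive definite, has trace $\alpha+1$, and equals the identity when $f=1$. Its entries are linear combinations of the moments of degree at most $\alpha$. Note that $\bar H_0=0$.

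The construction extends moment recovery on $[0,1]$. The variable $(1+x_3)/2$ is uniform under $\lambda$, and if $f$ depends only on this variable, then $T_\alpha$ is diagonal with the MR values (6) as its entries.

For a matrix $R$ and a subspace $V$, write $R_V$ for the compression of $R$ to $V$, that is, the corresponding diagonal block.

**Lemma 1.** *If $R$ is positive definite on a finite-dimensional orthogonal sum $V\oplus W$, then*

$$\operatorname{tr}\{\Phi(R)_W-\Phi(R_W)\}\le\operatorname{tr}\{R_V-\exp((\ln R)_V)\}. \tag{3}$$

For a $2\times2$ matrix with equal diagonal entries, (3) is the two-point logarithmic Sobolev inequality of Gross (1975).

**Theorem 1.** *For every density $f$ on $\mathbf S^2$ and every $\alpha\ge1$,*

$$0\le\alpha\,\delta_\alpha\le(\alpha+2)\left(1-\mathrm e^{-\delta_{\alpha+1}}\right). \tag{4}$$

*Consequently, $\operatorname{tr}\Phi(T_\alpha)$ is convex in $\alpha$, and*

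$$\widetilde H^{(1)}_\alpha=\bar H_\alpha-\alpha\,\delta_\alpha=\operatorname{tr}\Phi(T_{\alpha-1})-\operatorname{tr}\Phi(T_\alpha)$$

*is non-increasing and converges to $H(f)$.*

**Theorem 2.** *If $f$ is positive and infinitely differentiable on $\mathbf S^2$, then $\widetilde H^{(1)}_\alpha-H(f)=O(\alpha^{-2})$.*

## 3. Extrapolation on the unit cube $[0,1]^p$

Let $\beta_{a,b}$ denote the beta density with parameters $a,b$. For $\mathbf a=(\alpha_1,\dots,\alpha_p)$ and integers $0\le k_j\le\alpha_j$, put

$$g_{\mathbf a}(\boldsymbol k)=\int\prod_{j=1}^p\beta_{k_j+1,\,\alpha_j-k_j+1}(x_j)\,f(\boldsymbol x)\,d\boldsymbol x. \tag{5}$$

These are the values, at the points $x_j=k_j/\alpha_j$, of the MR approximant in equation (12) of Mnatsakanov *et al.* (2011). For example, if $p=1$ and $\mu_m$ are the moments of $f$, then

$$g_\alpha(k)=(\alpha+1)\binom\alpha k\sum_{m=0}^{\alpha-k}(-1)^m\binom{\alpha-k}{m}\mu_{k+m}. \tag{6}$$

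The values (5) are positive and have average one. Placing them on a grid of equal cells gives a density with entropy $-D_{\mathbf a}$, where

$$D_{\mathbf a}=\prod_{j=1}^p(\alpha_j+1)^{-1}\sum_{\boldsymbol k}\Phi(g_{\mathbf a}(\boldsymbol k)).$$

On the cube we write $\bar H_\alpha=-D_{(\alpha,\dots,\alpha)}$.

**Theorem 3.** *For every $p\ge1$ and every density $f$ on $[0,1]^p$, the sequence $(\alpha+1)(\alpha+2)\delta_\alpha$, $\alpha\ge1$, is non-negative and non-decreasing. Consequently,*

$$\widetilde H^{(2)}_\alpha=\bar H_\alpha-(\alpha+1)\delta_\alpha=(\alpha+2)\bar H_\alpha-(\alpha+1)\bar H_{\alpha-1}$$

*is non-increasing and converges to $H(f)$. The multiplier is optimal: for every $\alpha$, $p$ and $c>\alpha+1$, there is a smooth positive density with $\bar H_\alpha-c\,\delta_\alpha<H(f)$.*

**Theorem 4.** *Suppose that $f$ is positive on $[0,1]^p$ and has a Lipschitz gradient there. Put*

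$$I(f)=\sum_{j=1}^p\int x_j(1-x_j)\frac{(\partial_jf)^2}{f}\,d\boldsymbol x .$$

*Then, for every $\alpha\ge1$,*

$$\bar H_\alpha-\frac{I(f)}{2(\alpha+2)}\le H(f)\le\widetilde H^{(2)}_\alpha, \tag{7}$$

*and the two bounds differ by $O(\alpha^{-2})$.*

**Remark 1.** If $f$ is not uniform, then $\delta_m>0$ for some $m$, and Theorem 3 gives

$$\bar H_\alpha-H(f)\ge\frac{(m+1)(m+2)\delta_m}{\alpha+2},\qquad\alpha\ge m.$$

Thus no smoothness assumption can improve the uncorrected rate $1/\alpha$. Theorem 1 gives the same conclusion on $\mathbf S^2$.

**Remark 2.** Let $p=1$, and toss a coin whose success probability is drawn from $f$. Then $D_\alpha$ is the relative entropy of the first $\alpha$ tosses with respect to their law under the uniform prior. By the chain rule, $\delta_\alpha$ is the expected excess logarithmic loss of Laplace's rule of succession over the Bayes rule at toss $\alpha$. Theorem 3 says that, whatever the mixing density, this excess can never decay faster than $1/\{(\alpha+1)(\alpha+2)\}$, even for one step.

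## 4. Worked example

Let $f(x,y)=x+y$ on $[0,1]^2$. Then

$$g_{(\alpha,\alpha)}(k,l)=\frac{k+l+2}{\alpha+2},\qquad H(f)=\frac56-\frac43\ln2\approx-0.09086 .$$

TABLE 1. *The uncorrected and extrapolated bounds for $f(x,y)=x+y$.*

| $\alpha$ | $\bar H_\alpha$ | Error | $\widetilde H^{(2)}_\alpha$ | Error |
|---|---|---|---|---|
| 1 | −0.02832 | 0.0625 | −0.08495 | 0.0059 |
| 2 | −0.04311 | 0.0478 | −0.08748 | 0.0034 |
| 3 | −0.05221 | 0.0386 | −0.08865 | 0.0022 |
| 4 | −0.05839 | 0.0325 | −0.08929 | 0.0016 |

By Remark 1, the uncorrected error exceeds $0.185/(\alpha+2)$ for all $\alpha\ge4$. Hence $\widetilde H_4^{(2)}$ is more accurate than $\bar H_{100}$.

## 5. Discussion and conclusion

The extrapolated bounds have the following features.

(i) They use the same moments as $\bar H_\alpha$. They need only finite sums on the cube and the eigenvalues of two matrices on the sphere.

(ii) They hold without smoothness, boundedness or positivity of $f$, and raising the order never makes them worse.

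(iii) On the cube the largest admissible multiplier of $\delta_\alpha$ is exactly $\alpha+1$, in every dimension.

There are also limitations. The results concern exact moments, and extrapolation can magnify errors in $\bar H_\alpha$ by a factor of order $\alpha$. The bounds cannot be smaller than the maximum entropy bound. Among spheres we treat only $\mathbf S^2$, and we do not study the estimators based on spherical caps. On $\mathbf S^2$ the best multiplier lies in $[\alpha,\alpha+1]$, by Theorem 1 and the optimality in Theorem 3 applied to functions of $x_3$. We have not determined its value.

## APPENDIX: The Proofs of Theorems

We first record how monotonicity of the scaled decrements is used.

**Lemma 2.** *Let $c\in\{0,1\}$. Suppose that $\bar H_\alpha\to H$ and that $J_\alpha=(\alpha+c)(\alpha+c+1)\delta_\alpha$ is non-negative and non-decreasing. Then $\widetilde H_\alpha=\bar H_\alpha-(\alpha+c)\delta_\alpha$ is non-increasing and converges to $H$.*

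**Proof.** We have $\widetilde H_\alpha-\widetilde H_{\alpha+1}=(J_{\alpha+1}-J_\alpha)/(\alpha+c+1)\ge0$. Also,

$$\bar H_\alpha-H=\sum_{n>\alpha}\frac{J_n}{(n+c)(n+c+1)}\ge\frac{J_\alpha}{\alpha+c+1}, \tag{8}$$

so that $H\le\widetilde H_\alpha\le\bar H_\alpha$. ∎

**Proof of Lemma 1.** For $z\ge0$, put

$$R_z=R+zI,\qquad L_z=(\ln R_z)_V,\qquad Y_z=(R_z^{-1})_V=\frac{dL_z}{dz}.$$

Let $F(z)$ be the right side of (3) minus the left side, with $R_z$ in place of $R$. Differentiation gives

$$F'(z)=\dim V-\operatorname{tr}(\mathrm e^{L_z}Y_z)-\operatorname{tr}(\ln R_z)_W+\ln\det(R_z)_W .$$

By Jacobi's identity for complementary minors, $\det(R_z)_W=\det R_z\,\det Y_z$. The last two terms therefore add up to $\operatorname{tr}L_z+\ln\det Y_z$. The eigenvalues $t_i$ of $\mathrm e^{L_z}Y_z$ are positive, since both factors are positive definite. Hence

$$F'(z)=\sum_i(1-t_i+\ln t_i)\le0 .$$

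As $z\to\infty$, we have $\mathrm e^{L_z}=zI+R_V+O(1/z)$ and $\Phi(z+r)=z\ln z+r(1+\ln z)+O(1/z)$ for bounded $r$. Thus $F(z)\to0$, and so $F(0)\ge0$. ∎

**Proof of Theorem 1.** Use the Clebsch–Gordan decomposition $V_\alpha\otimes\mathbb C^2=V\oplus W$ under $SU(2)$. Here $V=V_{\alpha+1}$, and we identify $W$ with $V_{\alpha-1}$ by a unitary intertwiner. By Schur's lemma, for any operator $Y$ on $V_\alpha$,

$$\operatorname{tr}(Y\otimes I)_V=\frac{\alpha+2}{\alpha+1}\operatorname{tr}Y,\qquad 
\operatorname{tr}(Y\otimes I)_W=\frac{\alpha}{\alpha+1}\operatorname{tr}Y. \tag{9}$$

We claim that

$$(\varrho(\boldsymbol x)^{\otimes\alpha}\otimes I)_W=\frac{\alpha}{\alpha+1}\,\varrho(\boldsymbol x)^{\otimes(\alpha-1)} . \tag{10}$$

Take an orthonormal basis $u,v$ of $\mathbb C^2$ with $u$ in the range of $\varrho(\boldsymbol x)$. Since $u^{\otimes\alpha}\otimes u\in V$, the range of the left side of (10) is spanned by the projection of $u^{\otimes\alpha}\otimes v$ on $W$. The maps $(u,v)\mapsto(\mathrm e^{\mathrm i\theta}u,\mathrm e^{-\mathrm i\theta}v)$ multiply this vector by $\mathrm e^{\mathrm i(\alpha-1)\theta}$. The only such vectors in $V_{\alpha-1}$ are multiples of $u^{\otimes(\alpha-1)}$. This proves (10) up to a constant, which is fixed by (9).

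Apply Lemma 1 to $R=T_\alpha\otimes I$. By (10), $R_W=T_{\alpha-1}$. With $L=(\ln R)_V$, equations (3) and (9) give

$$\alpha\,\delta_\alpha\le\alpha+2-\operatorname{tr}\mathrm e^{L}. \tag{11}$$

The matrix $M=T_{\alpha+1}/(\alpha+2)$ has trace one, and by (2) its partial trace over the last factor is $T_\alpha/(\alpha+1)$. Therefore

$$\operatorname{tr}(ML)=\frac{\operatorname{tr}(T_\alpha\ln T_\alpha)}{\alpha+1}=-\bar H_\alpha,\qquad 
-\operatorname{tr}\Phi(M)=\bar H_{\alpha+1}+\ln(\alpha+2).$$

The Gibbs variational inequality $\ln\operatorname{tr}\mathrm e^L\ge\operatorname{tr}(ML)-\operatorname{tr}\Phi(M)$ now yields $\operatorname{tr}\mathrm e^L\ge(\alpha+2)\mathrm e^{-\delta_{\alpha+1}}$. Together with (11), this is the second inequality in (4). Jensen's inequality gives $\delta_1\ge0$, and then $\delta_\alpha\ge0$ by induction.

It remains to identify the limit. Put

$$q_\alpha(\boldsymbol x)=\operatorname{tr}\{T_\alpha\varrho(\boldsymbol x)^{\otimes\alpha}\}=(\alpha+1)\int\Big(\frac{1+\boldsymbol x^\top\boldsymbol y}{2}\Big)^\alpha f(\boldsymbol y)\,d\lambda(\boldsymbol y).$$

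The inequalities of Berezin (1972) and Lieb (1973), both instances of Jensen's inequality in an eigenbasis of $T_\alpha$, state that $H(f)\le\bar H_\alpha\le H(q_\alpha)$. The kernel is an approximate identity, so $q_\alpha\to f$ in $L_1$. Since $\Phi$ is bounded below, Fatou's lemma gives $\limsup H(q_\alpha)\le H(f)$. Thus $\bar H_\alpha\to H(f)$.

Finally, (4) implies $\alpha\delta_\alpha\le(\alpha+2)\delta_{\alpha+1}$, so Lemma 2 applies with $c=0$. ∎

**Proof of Theorem 2.** We use the functional calculus for Berezin–Toeplitz operators (Charles 2003). For smooth real $f$ on $\mathbf S^2$ and smooth $\Psi$ on $\mathbb R$, there is a smooth function $h$ such that

$$\|\Psi(T_\alpha(f))-T_\alpha(\Psi\circ f+h/\alpha)\|=O(\alpha^{-2})$$

in operator norm. Choose $\Psi=\Phi$ on $[\min f,\max f]$, which contains the spectrum of $T_\alpha$. Taking normalized traces gives, for some constant $C$,

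$$\bar H_\alpha=H(f)+\frac{C}{\alpha+1}+O(\alpha^{-2}).$$

Let $J_\alpha=\alpha(\alpha+1)\delta_\alpha$ and $m=[\alpha/2]$. Since $J_\alpha$ is non-decreasing,

$$J_\alpha\ge\frac{\bar H_m-\bar H_\alpha}{(m+1)^{-1}-(\alpha+1)^{-1}}=C+O(\alpha^{-1}).$$

Hence $0\le\widetilde H_\alpha^{(1)}-H(f)=\bar H_\alpha-H(f)-J_\alpha/(\alpha+1)\le O(\alpha^{-2})$. ∎

The sharp constant on the cube requires a finer two-point inequality. For $x,y>0$ and $0<\pi<1$, let

$$E_\pi(x,y)=(1-\pi)\Phi(x)+\pi\Phi(y)-\Phi((1-\pi)x+\pi y).$$

This function is non-negative and homogeneous of degree one. It is also jointly convex, because

$$\frac{d^2}{dz^2}E_\pi(1,z)=\frac{\pi(1-\pi)}{z(1-\pi+\pi z)}>0. \tag{12}$$

**Lemma 3.** *Let $a,b\ge1$ be integers with $N=a+b\ge3$. Put $\pi=a/N$, $\tau=(a+1)/(N+2)$ and $\kappa=1/N$. For $x,y>0$, let*

$$A=\tau x+(1-\tau)y,\qquad G=\{\tau x^{-\kappa}+(1-\tau)y^{-\kappa}\}^{-1/\kappa}.$$

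*Then*

$$\frac{E_\pi(x,y)}{\pi(1-\pi)}\le\frac{A-G}{(1+\kappa)\tau(1-\tau)} .$$

**Proof.** By homogeneity and the symmetry $(a,x)\leftrightarrow(b,y)$, we may take $x=1$ and $y=z\le1$. Let $F(z)$ be the right side minus the left side. Then $F(1)=F'(1)=0$ and, with $t=z^{1/N}$,

$$zF''(z)=\frac{t}{(1-\tau+\tau t)^{N+2}}-\frac1{1-\pi+\pi t^N}.$$

Thus $F''$ has the sign of the polynomial

$$Q(t)=(1-\pi)t+\pi t^{N+1}-(1-\tau+\tau t)^{N+2}.$$

Direct calculation gives

$$Q(1)=Q'(1)=0,\qquad Q''(1)=\frac{(N+1)(ab-1)}{N+2}>0.$$

Also, $Q$ is negative at zero and for large $t$. At most two of its coefficients are positive, so by Descartes' rule it has at most four positive zeros, counted with multiplicity. Hence it has exactly one zero in $(0,1)$.

It follows that, for some $z_0\in(0,1)$, the function $F$ is concave on $[0,z_0]$, and convex and non-negative on $[z_0,1]$. It is therefore enough to check that

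$$F(0)=\frac{N(N+2)}{(N+1)(b+1)}-\frac Na\ln\frac Nb\ge0 .$$

The logarithmic mean exceeds the geometric mean, so $\ln(N/b)\le a/\sqrt{Nb}$. Also, $(b+1)/\sqrt b\le N/\sqrt{N-1}$ for $1\le b\le N-1$. The claim thus follows from $N(N+1)^2\le(N-1)(N+2)^2$. This is $N^2-N-4\ge0$, which holds for $N\ge3$. ∎

**Lemma 4.** *Let positive numbers $g(a,b)$, indexed by integers $a,b\ge1$, satisfy*

$$(a+b)\,g(a,b)=a\,g(a+1,b)+b\,g(a,b+1). \tag{13}$$

*Put $D_\alpha=(\alpha+1)^{-1}\sum_{a+b=\alpha+2}\Phi(g(a,b))$. Then $(\alpha+1)(\alpha+2)(D_\alpha-D_{\alpha-1})$ is non-negative and non-decreasing for $\alpha\ge1$.*

**Proof.** Let $e(a,b)=E_{a/(a+b)}(g(a,b+1),g(a+1,b))$. Summing over $a+b=N$ and using (13), we obtain

$$D_{N-1}-D_{N-2}=\frac1{N-1}\sum_{a+b=N}e(a,b)\ge0. \tag{14}$$

So we have to show that, for $N\ge2$,

$$N^2\sum_{a+b=N}e(a,b)\le(N+2)(N-1)\sum_{a+b=N+1}e(a,b). \tag{15}$$

*Step 1: the case $N=2$.* Normalize $g(1,1)=1$, so that (15) reads $D_2\ge\frac32D_1$. Put the masses $g(1,3)/3$, $g(2,2)/3$, $g(3,1)/3$ at $-1,0,1$, and the masses $g(1,2)/2$, $g(2,1)/2$ at $-1,1$. By (13), these are probability distributions with a common mean $\mu$. The variational formula for relative entropy gives

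$$D_2\ge\sup_s\Big\{3s\mu-\ln\frac{1+2\cosh3s}{3}\Big\},\qquad D_1=\sup_s\{2s\mu-\ln\cosh2s\}.$$

It suffices to show that $(1+2\cosh3s)^2\le9\cosh^32s$. Four times the difference equals

$$\cosh6s+27\cosh2s-16\cosh3s-12 .$$

Its Taylor coefficients of orders $0$ and $2$ vanish. The others are non-negative, since $36^k\ge16\cdot9^k$ for $k\ge2$.

*Step 2: splitting the right side.* Let $N\ge3$ and $\varphi(u)=u\ln u-u+1$. Define

$$R^+(a,b)=g(a,b)\,\varphi\Big(\frac{g(a+1,b)}{g(a,b)}\Big),\qquad 
R^-(a,b)=g(a,b)\,\varphi\Big(\frac{g(a,b+1)}{g(a,b)}\Big),$$

so that $(a+b)e(a,b)=aR^+(a,b)+bR^-(a,b)$. With $\varepsilon_i=(i+1)/\{N(N+1)\}$ and $a+b=N$, put

$$K_1(a,b)=\frac{ab(1-\varepsilon_a)}{a+1}R^-(a+1,b)+\frac{a(a+1)\varepsilon_a}{b}R^+(a+1,b),$$

$$K_2(a,b)=\frac{ab(1-\varepsilon_b)}{b+1}R^+(a,b+1)+\frac{b(b+1)\varepsilon_b}{a}R^-(a,b+1).$$

For $c+d=N+1$, the coefficient of $R^-(c,d)$ in the sum of all these terms is

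$$\frac{(c-1)d}{c}\Big(1-\frac{c}{N(N+1)}\Big)+\frac{(d-1)d^2}{cN(N+1)}=\frac{(N-1)d}{N+1}.$$

This includes the cases $c=1$ and $d=1$, where the missing term has coefficient zero. By symmetry, the coefficient of $R^+(c,d)$ is $(N-1)c/(N+1)$. Hence

$$\sum_{a+b=N}(K_1+K_2)=(N-1)\sum_{c+d=N+1}e(c,d). \tag{16}$$

*Step 3: a bound for each pair $(a,b)$.* Write

$$x=g(a,b+1),\qquad y=g(a+1,b),\qquad w=g(a+1,b+1),\qquad r=\frac{b}{a+1}.$$

By (13), $g(a+2,b)=y\{1+r(1-w/y)\}$. Therefore $K_1=ab\,y\,\chi(w/y)/(a+1)$, where

$$\chi(u)=(1-\varepsilon_a)\varphi(u)+\varepsilon_ar^{-2}\varphi(1+r(1-u)),\qquad0<u<1+1/r .$$

Use the notation of Lemma 3, and note that $\varepsilon_a(1+r)=\kappa$. The inequality $1+r(1-u)\le u^{-r}$ and the weighted arithmetic–geometric mean inequality give

$$\chi''(u)=\frac{1-\varepsilon_a}{u}+\frac{\varepsilon_a}{1+r(1-u)}\ge u^{-(1-\varepsilon_a)+r\varepsilon_a}=u^{\kappa-1}.$$

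Since $\chi(1)=\chi'(1)=0$, it follows that

$$\chi(u)\ge\psi(u):=\frac{u^{1+\kappa}-(1+\kappa)u+\kappa}{\kappa(1+\kappa)} .$$

The same argument applies to $K_2$, and so

$$(N+2)(K_1+K_2)\ge\frac{ab}{\tau(1-\tau)}\{\tau x\,\psi(w/x)+(1-\tau)y\,\psi(w/y)\}.$$

The expression in braces equals

$$\frac{w^{1+\kappa}G^{-\kappa}-(1+\kappa)w+\kappa A}{\kappa(1+\kappa)}.$$

Its minimum over $w>0$ is $(A-G)/(1+\kappa)$, attained at $w=G$. Lemma 3 now gives

$$(N+2)(K_1+K_2)\ge\frac{ab\,E_\pi(x,y)}{\pi(1-\pi)}=N^2e(a,b).$$

Summing and using (16) proves (15). ∎

**Proof of Theorem 3.** For $\alpha_j\ge1$, put

$$J^{(j)}(\mathbf a)=(\alpha_j+1)(\alpha_j+2)(D_{\mathbf a}-D_{\mathbf a-\mathbf e_j}),$$

where $\mathbf e_j$ is the $j$th unit vector. The beta densities satisfy (13). Hence so do the values (5) in the $j$th coordinate, when the other orders and indices are fixed. Averaging Lemma 4 over the other indices shows that $J^{(j)}$ is non-negative and non-decreasing in $\alpha_j$.

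It is also non-decreasing in $\alpha_l$ for $l\ne j$. Indeed, by (14), $J^{(j)}$ is a positive combination of terms $E_\pi(x,y)$, averaged uniformly over $k_l$. By (13), lowering $\alpha_l$ by one replaces the pairs $(x,y)$ by convex combinations of neighbouring pairs, and every old pair receives the same total weight. Since $E_\pi$ is jointly convex, the average cannot increase.

Let $\mathbf a_j$ have its first $j$ entries equal to $\alpha$ and the others equal to $\alpha-1$. Telescoping gives

$$J_\alpha:=(\alpha+1)(\alpha+2)\delta_\alpha=\sum_{j=1}^pJ^{(j)}(\mathbf a_j). \tag{17}$$

Thus $J_\alpha$ is non-negative and non-decreasing.

Jensen's inequality in (5) gives $\bar H_\alpha\ge H(f)$. The cell with index $\boldsymbol k$ has mass $P(\boldsymbol S=\boldsymbol k)$, where $\boldsymbol X$ has density $f$ and, given $\boldsymbol X$, the $S_j$ are independent $\mathrm{Bi}(\alpha,X_j)$ variables. By the law of large numbers, the piecewise constant densities converge weakly to $f$. Lower semicontinuity of relative entropy then gives $\bar H_\alpha\to H(f)$, and Lemma 2 applies with $c=1$.

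For optimality, take $f=1+\epsilon(2x_1-1)$. Then $g_{(\alpha,\dots,\alpha)}(\boldsymbol k)=1+\epsilon(2k_1-\alpha)/(\alpha+2)$, and

$$H(f)=-\frac{\epsilon^2}{6}+O(\epsilon^3),\qquad\bar H_\alpha=-\frac{\epsilon^2}{6}\,\frac{\alpha}{\alpha+2}+O(\epsilon^3).$$

Hence $(\bar H_\alpha-H(f))/\delta_\alpha\to\alpha+1$ as $\epsilon\to0$. ∎

**Proof of Theorem 4.** We show that the sequence (17) satisfies

$$J_\alpha=\tfrac12I(f)+O(\alpha^{-1}). \tag{18}$$

Fix $j$, and take $\mathbf a=\mathbf a_j$ and $N=\alpha+1$. Let $\boldsymbol U$ have independent coordinates, with $U_j$ distributed according to $\beta_{2,2}$ and the others uniform. Given $\boldsymbol U$, take independent $S_j\sim\mathrm{Bi}(N-2,U_j)$ and $S_l\sim\mathrm{Bi}(\alpha_l,U_l)$, $l\ne j$. For $a+b=N$,

$$P(S_j=a-1)=\frac{6ab}{(N-1)N(N+1)},$$

and on this event the conditional density of $U_j$ is $\beta_{a+1,b+1}$. Put

$$m_0=\mathrm E(f(\boldsymbol U)\mid\boldsymbol S),\qquad m_1=\mathrm E(\partial_jf(\boldsymbol U)\mid\boldsymbol S).$$

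Let $x=g(a,b+1)$ and $y=g(a+1,b)$, with the other indices equal to $S_l$. Since $\beta'_{a+1,b+1}=(N+1)(\beta_{a,b+1}-\beta_{a+1,b})$, integration by parts gives $y-x=m_1/(N+1)$. By Taylor's theorem, $E_\pi(x,y)=\pi(1-\pi)(y-x)^2/(2g_*)$ for some $g_*$ between $x$ and $y$. Substitution in (14) yields

$$J^{(j)}(\mathbf a_j)=\tfrac1{12}\,\mathrm E(m_1^2/g_*).$$

The laws $\beta_{a,b+1}$, $\beta_{a+1,b+1}$, $\beta_{a+1,b}$ are stochastically ordered, and their means differ by at most $1/(N+1)$. As $f$ is Lipschitz, $g_*=m_0+O(1/\alpha)$ uniformly. Both quantities are bounded away from zero.

The function $v=\partial_j\ln f$ is also Lipschitz. Therefore

$$0\le\mathrm E\{f(\boldsymbol U)v(\boldsymbol U)^2\}-\mathrm E\frac{m_1^2}{m_0}
=\mathrm E\min_c\mathrm E\{f(\boldsymbol U)(v(\boldsymbol U)-c)^2\mid\boldsymbol S\}
\le C\,\mathrm E|\boldsymbol U-\mathrm E(\boldsymbol U\mid\boldsymbol S)|^2 .$$

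The last expectation is $O(1/\alpha)$, by the formula for the variance of a beta law. Since

$$\tfrac1{12}\mathrm E\{f(\boldsymbol U)v(\boldsymbol U)^2\}=\tfrac12\int x_j(1-x_j)\frac{(\partial_jf)^2}{f}\,d\boldsymbol x,$$

summation over $j$ proves (18).

By Theorem 3 and (18), $J_n\le I(f)/2$ for all $n$. The series in (8) then gives the lower bound in (7), and Theorem 3 gives the upper bound. Their difference is $\{I(f)/2-J_\alpha\}/(\alpha+2)=O(\alpha^{-2})$. ∎
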